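# Value of Communication in Remote Estimation of Markov Sources: A Universality Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of communication in a remote estimation system is the absolute slope of the Pareto front between transmission frequency and estimation cost. Exact algorithms for this front are efficient only when it has few corner points. We show that remote estimation of finite Markov sources under Hamming distortion is universal, for every packet-drop probability below one. When the sensor and receiver are optimized jointly, the front can contain an exact affine copy of the front of any finite, finite-horizon, bi-objective Markov decision process (MDP). With the age-based maximum a posteriori (MAP) receiver, the same holds for any finite discounted MDP whose initial distribution has full support. Both constructions have polynomial size. Under either receiver, the front of an $n$-state source can therefore have $2^{\Omega(n)}$ corner points. For the MAP receiver, it is NP-hard to decide whether a given sample is worth sending at some price in a given range, and a strongly polynomial solver would yield one for all discounted MDPs. In contrast, under any finite monotone freshness metric, the corner policies can be chosen nested, and their number is at most one more than the number of decision states.

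## I. Introduction

A sensor that monitors a random process for a remote receiver must weigh each transmission against the errors it prevents. Luo, Li, and Pappas [1] proposed to describe this tradeoff by its entire Pareto front, and called the absolute slope of the front the *value of communication*. Their SPLIT algorithm lists the corner points using a number of MDP solves linear in the number of corners. The corner policies are then stored in a lookup table. In their experiments, a source with twelve states required 257 solves.

The reach of this approach depends on a question that [1] leaves open: *How complicated can the value of communication be?* There are reasons to expect a simple answer. The sensor has two actions, it does not control the source, and every delivery makes the receiver's earlier observations obsolete. For suitably symmetric sources, these features lead to threshold policies [4], [5].

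We show that for general sources they imply no such simplicity. The decision to send or stay silent, scored only by the probability of error, can reproduce the tradeoffs of general control problems.

### A. Main Contributions

*1) Universality of the Fundamental Tradeoff:* For every finite, finite-horizon, bi-objective MDP, we construct a source of linear size whose jointly optimal front contains an affine copy of the front of the MDP. The optimization is over all receivers, including those that draw inferences from silence.

*2) Universality of the MAP Model:* For the receiver of [1], we embed every finite irreducible average-cost MDP whose transition supports do not depend on the action. This covers every finite discounted MDP with a full-support initial distribution, however close the discount factor is to one.

*3) Limits of Exact Computation:* Under either receiver, the number of corners can be exponential in the number of source states. For the MAP receiver, we also prove an NP-hardness result and a strongly polynomial reduction from discounted MDPs.

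*4) A Tractable Class:* If the cost is a monotone function of a finite freshness variable that evolves monotonically, the number of corners is at most linear in the number of decision states, for every source.

The negative results concern exact fronts of worst-case sources. The embedded arc occupies a narrow range of slopes, and the results do not obstruct approximation of the front.

### B. Organization of the Paper

Section II discusses earlier work. Sections III and IV give the model and define embeddings. Section V proves the structural results, and Section VI derives their computational consequences. Section VII concludes.

## II. Literature Overview

### A. Remote Estimation and Freshness

Jointly optimal sensors and receivers are known for symmetric unimodal random walks and autoregressive processes [4], [5]. For general finite sources, Talli et al. [6] study the difficulties caused by the information in silence, including multiple local optima. With the MAP receiver, optimal policies have thresholds in the error duration [3]. That result does not restrict how the thresholds move with the price of communication. To our knowledge, no universality theorem or exponential corner bound was previously known for remote estimation.

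Nestedness of the optimal transmission sets is Whittle's indexability [7]. It is known for increasing functions of the age of information (AoI) [8] and for processes that restart when activated [9]. Our positive result allows an arbitrary Markov context that a transmission does not reset.

### B. Multi-Objective MDPs

Luo and Pappas [2] describe the polyhedral geometry of fronts of finite unichain MDPs. The intersection search in SPLIT is a form of the Chord algorithm [10]. Such methods approximate a bounded convex curve within $\varepsilon$ using $O(\varepsilon^{-1/2})$ points [11].

Exponentially many breakpoints are classical in parametric linear programming [12], and related exponential bounds hold for MDPs [13]. Our MDP example uses the familiar iterated tent map (see, e.g., [14]). The new step is its exact realization by an uncontrolled source with Hamming distortion.

The switching networks below resemble PageRank optimization by edge selection [16]. The converse for joint design bounds a value function by a maximum of linear functions, in the spirit of [17].

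## III. Communication Model

### A. System Model

The source $\{X_t\}$ is an irreducible Markov chain on a finite set $\mathcal X$ with transition matrix $\Gamma$. Both terminals know $X_0$. In slot $t$, the sensor attempts a transmission ($U_t=1$) or stays silent ($U_t=0$). Attempts succeed independently with probability $p=1-p_f\in(0,1]$. The receiver observes $Y_t=X_t$ after a success and $Y_t=\varnothing$ otherwise. The sensor learns $Y_t$ by feedback.

### B. Decision Rules

The sensor may use its whole history and may randomize. We consider two receivers.

- The *MAP receiver* of [1] outputs $\hat X_t=\arg\max_x\Gamma^{\Theta_t}(Z_t,x)$, where $Z_t$ is the latest delivered sample and $\Theta_t$ is its age.
- In *joint design*, $\hat X_t$ is any function of $Y_{1:t}$ and of randomness shared with the sensor. The two terminals are optimized together.

A *design* is a sensor policy in the first case and a sensor–receiver pair in the second.

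### C. Objectives

The transmission frequency and the Hamming distortion of a design are

$$F=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[U_t],\qquad \mathcal J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\hat X_t\ne X_t).$$

## IV. Problem Formulations

### A. Pareto and Lagrangian Formulations

The Pareto front is the set of undominated pairs $(F,\mathcal J)$. For $\lambda>0$, let $\mathcal L^\lambda=\inf(\mathcal J+\lambda F)$, where the infimum is over designs. A *corner point* is a pair that uniquely minimizes $\mathcal J+\lambda F$ for all $\lambda$ in an open interval.

### B. Reference MDPs

Let $\mathcal M$ be a finite MDP with actions $a=1,\dots,A_i$ in state $i$, transition vectors $P_{i,a}$, and two real costs $c_{i,a}$ and $f_{i,a}$. Let $m$ be its number of state–action pairs and $z$ its number of nonzero transition probabilities. We use two classes.

- $\mathcal M$ is *finite-horizon* if its states are divided into stages $1,\dots,H$, stage 1 is a single state $i_1$, each action leads to the next stage, and the process stops after stage $H$. Unreachable states are deleted. The objectives are expected total costs.
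- $\mathcal M$ is *regular* if the support of $P_{i,a}$ does not depend on $a$ and the resulting graph is strongly connected. The objectives are long-run average costs.

A discounted MDP with discount factor $\alpha<1$ and initial distribution $\mu_0>0$ becomes regular when $P_{i,a}$ is replaced by $\alpha P_{i,a}+(1-\alpha)\mu_0$. The stationary distribution of each stationary policy is then its normalized discounted occupancy measure. Hence the front is only rescaled by $1-\alpha$.

Put $d=f-c$. For $\tau\in[0,1]$, let $v(\tau)$ be the optimal value of $\mathcal M$ for the cost $(1-\tau)c+\tau f=c+\tau d$. The affine pieces of $v$ correspond to the corner points of $\mathcal M$.

We use three standard facts about finite MDPs [18]. An average-optimal deterministic stationary policy exists. A stationary policy that is discount-optimal along a sequence $\alpha\uparrow1$ is average-optimal. If every stationary policy is irreducible, the average-cost optimality equation has a solution.

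### C. Embeddings

**Definition 1.** A remote estimation system *embeds* $\mathcal M$ if there are constants $\lambda_0,\lambda_1,\sigma>0$ and an affine function $\chi$ such that

$$\mathcal L^{\lambda_0+\lambda_1\tau}=\chi(\tau)+\sigma v(\tau),\qquad \tau\in[0,1],\tag{1}$$

and each of these Lagrangian values is attained.

**Lemma 1.** *If a system embeds $\mathcal M$, an invertible affine map sends the front of $\mathcal M$ onto an arc of the front of the system, and sends corners to corners.*

*Proof.* Consider the piece of $v$ belonging to a corner $(F_{\mathcal M},\mathcal J_{\mathcal M})$. In the interior of this piece, the line $\lambda\mapsto\mathcal J+\lambda F$ of any optimal design is tangent to $\mathcal L^\lambda$. Hence

$$\mathcal J+(\lambda_0+\lambda_1\tau)F=\chi(\tau)+\sigma\big[(1-\tau)\mathcal J_{\mathcal M}+\tau F_{\mathcal M}\big]$$

identically in $\tau$. Matching coefficients defines the affine map and shows that $(F,\mathcal J)$ is a corner. Two consecutive corners are both optimal at the breakpoint between their pieces. Their mixtures are also optimal there, so the segment joining them lies on the front. ∎

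## V. Pareto Analysis for Remote Estimation

### A. Overview of the Main Results

The first result concerns the best tradeoff achievable by any sensor and receiver.

**Theorem 1.** *Fix $p\in(0,1]$. For every finite-horizon $\mathcal M$, there is a source with at most $z+4m+2$ states whose jointly designed system embeds $\mathcal M$.*

*Proof.* See Section V-C. ∎

The MAP receiver can also reproduce problems with an unbounded horizon.

**Theorem 2.** *For every regular $\mathcal M$, there is a source with at most $z+7m$ states whose MAP system embeds $\mathcal M$ for every $p\in(0,1]$. All entries of $\Gamma$ are positive. For $\Theta_t\ge1$, the MAP estimate is unique and depends only on $Z_t$. For rational data, the source and the constants in (1) are computable in strongly polynomial time.*

*Proof.* See Section V-D. ∎

The last result identifies metrics for which this behavior is impossible.

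**Definition 2.** A *finite monotone freshness metric* consists of a finite partially ordered set $\mathcal A$ with least element $0$, a cost $c(x,a)$, and an update rule $\psi(a,x,y)\in\mathcal A$, both nondecreasing in $a$. The staleness $A_t$ becomes $A_t^+=0$ after a delivery and $A_t^+=A_t$ otherwise. The slot costs $c(X_t,A_t^+)$, and $A_{t+1}=\psi(A_t^+,X_t,X_{t+1})$.

Examples include truncated AoI with state-dependent increasing penalties, truncated version age, and truncated ages with state-dependent growth rates.

**Theorem 3.** *Let $\mathcal J$ be the average cost of a finite monotone freshness metric. For every source, initial state, and $p\in(0,1]$, the front has at most $|\mathcal X||\mathcal A|+1$ corners. They are attained by deterministic stationary policies whose transmission sets shrink as $\lambda$ increases.*

*Proof.* See Section V-E. ∎

### B. Implications of the Main Results

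First, no affinely invariant restriction on arcs of the front can hold for all sources unless it also holds for the reference MDPs. Stronger structural results need assumptions on the source or the metric.

Second, Theorems 1 and 2 extend to the persistence costs of [1] when all errors share one cost function $\rho$ with $\rho(1)>0$ and correct estimates cost nothing. In that metric, the error duration grows only if the source repeats its state. The source of Theorem 1 never does so. In Theorem 2, repetition is removed by appending $t\bmod 2$ to the state, which doubles the alphabet. The cost is then $\rho(1)$ times the Hamming distortion.

Third, the results separate accuracy from freshness. A newer sample is at least as fresh on every source path, but it need not be at least as accurate on every path. The proof of Theorem 3 rests on this pathwise order.

### C. Proof of Theorem 1

We first rewrite estimation as prediction. Let $\tilde X_t$ be the *fallback estimate*, which the receiver outputs if nothing is delivered in slot $t$. It is determined before $X_t$ is drawn.

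**Lemma 2.** *If $\lambda=p(1+\varepsilon\mu)$, every design satisfies*

$$\mathbb E\big[\mathbf 1\{\hat X_t\ne X_t\}+\lambda U_t\big]\ge1-\mathbb E\big[\Gamma(X_{t-1},\tilde X_t)\big]+\varepsilon\mu\Pr(Y_t\ne\varnothing).$$

*Equality holds if the receiver outputs each delivered sample and the sensor attempts only when $X_t\ne\tilde X_t$.*

*Proof.* We have $\mathbb E[\lambda U_t]=(1+\varepsilon\mu)\Pr(Y_t\ne\varnothing)$ and

$$\mathbf 1\{\hat X_t\ne X_t\}+\mathbf 1\{Y_t\ne\varnothing\}\ge\mathbf 1\{\tilde X_t\ne X_t\},$$

with equality in the stated case. Take expectations and use the Markov property. ∎

**The source.** Rescale the costs so that $|c|,|f|\le1/(4H)$. Put

$$N=m+1,\quad \phi=\frac1{16N},\quad \kappa=\frac{\phi}{100N},\quad \varepsilon=\frac1{40N},\quad \sigma_n=(p\kappa)^{H+1-n}.$$

Each source state has a clock value in $\{1,\dots,H+2\}$, and the clock advances cyclically. Clock 1 has a single state, the *root*. Every other clock has a *default hub*, written $0$. For each MDP state $i$ of stage $n$, we add:

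- a *bonus state* $b_i$ at clock $n+1$;
- for each action $a$, the *draws* $(i,a,j)$ with $P_{i,a}(j)>0$ and one more draw $(i,a,\bot)$, all at clock $n+1$;
- for each action $a$, a *hub* $(i,a)$ at clock $n+2$.

There are at most $z+4m+2$ states. Call the root a *token* for $i_1$, and call each draw $(i,a,j)$ with $j\ne\bot$ a token for $j$.

From a token for a state $i$ of stage $n$, the source moves to $b_i$ with probability $2\phi$ and to $(i,a,j)$ with probability $\kappa P_{i,a}(j)$. The probability of $(i,a,\bot)$ is chosen so that the draws $(i,a,\cdot)$ have total probability

$$q_{i,a}=2\kappa+\sigma_nd_{i,a}/p\in[1.5\kappa,\,2.5\kappa].$$

States at clock $H+2$ return to the root. Every other state $y$ divides all its remaining probability among the hubs $h$ of the next clock, so that

$$\Gamma(y,h)-\Gamma(y,0)=\varepsilon\, r(y,h).$$

Here $r(y,0)=0$ and

$$r\big(y,(i,a)\big)=-\phi+R_{i,a}\mathbf 1\{y=b_i\}-4\cdot\mathbf 1\{y\text{ is a draw }(i,a,\cdot)\},$$

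$$2\phi R_{i,a}=2\phi+q_{i,a}\big(4-p(2+\phi)\big)-\sigma_nc_{i,a}.\tag{2}$$

These choices give $R_{i,a}\in[0.9,1.1]$ and $|r|\le5$. The hubs receive total probability at least $3/4$. Each therefore receives at least $3/(4N)-10\varepsilon=1/(2N)$, which exceeds the probability of every other successor. The source is irreducible.

The fallback $(i,a)$ acts as a bet. It earns a bonus only after a token for $i$, and it makes the draws of action $a$ worth reporting. Such a report gives the receiver its next token.

**The gain of a period.** Set $\mu=2+\tau$ and $\lambda=p(1+\varepsilon\mu)$. Consider one period, conditioned on all earlier periods and on the shared randomness. Let $h_n$ be the fallback for clock $n+1$. If it is not a hub of that clock, replace it by the default hub, which only lowers the bound of Lemma 2. The expected cost of the period is then at least $C-\varepsilon\mathcal G$, where $C$ depends only on the source and

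$$\mathcal G=\mathbb E\sum_{n=2}^{H+1}\big[r(X_n,h_n)-\mu\mathbf 1\{Y_n\ne\varnothing\}\big].$$

Equality holds for designs that output delivered samples, use the root and the hubs as fallbacks at the correct clocks, and attempt only at draws.

Let $V_i=\min_aQ_{i,a}$ be the optimal cost-to-go of $\mathcal M$, where $Q_{i,a}=c_{i,a}+\tau d_{i,a}+P_{i,a}\cdot V$ and the last term is absent at stage $H$. Define

$$\beta_{H+1}=0,\qquad\beta_n=\phi-2p\kappa\tau+p\kappa\beta_{n+1}.$$

For $i$ of stage $n$, put $u_i=\beta_n-\sigma_nV_i$. Then $|u_i-\phi|\le3\kappa$, so $0<u_i<2\phi$.

**Lemma 3.** *The maximum of $\mathcal G$ is $u_{i_1}$. It is attained by a design whose cost per period equals $C-\varepsilon\mathcal G$.*

*Proof.* Define $u(y)=u_i$ if $y$ is a token for $i$, and $u(y)=-\phi$ otherwise. For a hub $h$ and $\iota\in\{0,1\}$, put

$$S(y)=r(y,h)+\iota\,u(y),\qquad T(y)=\max_{h'}r(y,h')+u(y)^+-\mu,$$

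$$\Psi_{h,\iota}(x)=\sum_y\Gamma(x,y)\big[S(y)+p\,(T(y)-S(y))^+\big].$$

Say that $y$ *matches* $h=(i,a)$ if it is a draw $(i,a,\cdot)$. In that case, $S(y)<-3\le T(y)$. In every other case, $S(y)\ge-2\phi>-1/2>T(y)$. Thus the positive part is nonzero exactly at matching draws.

In particular, $\Psi_{0,0}\equiv0$. We claim that

$$\Psi_{h,\iota}(x)\le u(x)\quad\text{for all }x,\text{ whenever }(h,\iota)\ne(0,0).\tag{3}$$

If $x$ is not a token, all its successors are hubs. Then $\Psi_{h,\iota}(x)=-\phi\mathbf 1\{h\ne0\}-\iota\phi\le-\phi$, as required.

Now let $x$ be a token for $i$. Its draws have total probability at most $3N\kappa$, so

$$\Psi_{h,1}(x)-\Psi_{h,0}(x)\le3N\kappa\cdot2\phi-\tfrac34\phi<0.$$

It remains to consider $\iota=0$. If $h$ is not of the form $(i,a)$, then $\Psi_{h,0}(x)\le0<u_i$. For $h=(i,a)$, equation (2) and $\sigma_n=p\kappa\sigma_{n+1}$ give

$$\begin{aligned}\Psi_{h,0}(x)&=-\phi+2\phi R_{i,a}-q_{i,a}\big(4-p(2+\phi)+p\tau\big)+p\kappa\sum_jP_{i,a}(j)u_j\\&=\beta_n-\sigma_nQ_{i,a}\le u_i.\end{aligned}\tag{4}$$

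This proves (3). Equality holds in (4) for an optimal action.

Fix a design and a receiver history through clock $n$. Let $\varrho(x)$ be the joint probability of this history and $X_n=x$. We show by backward induction that the expected later gain on this history is at most $\max\{0,\varrho\cdot u\}$.

At clock $H+1$ there is no later gain. At an earlier clock, the next state $y$ has mass $(\varrho\Gamma)(y)$, of which a fraction at most $p$ is delivered. By induction, the delivered mass gains at most $T(y)$ per unit.

All undelivered mass leads to one receiver history. Let $h$ be its fallback, and choose $\iota$ to attain the maximum in its inductive bound. The total gain of this mass is bounded by assigning $S(y)$ to each unit at $y$. The later gain is therefore at most $\varrho\cdot\Psi_{h,\iota}$, which is at most $\max\{0,\varrho\cdot u\}$ by (3). At the root, this gives $\mathcal G\le u_{i_1}$.

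For attainability, suppose that the current state is the root or a delivered token, representing $i$. Choose an optimal action $a$. In the next slot, attempt exactly at the draws $(i,a,\cdot)$. If nothing is delivered, use $(i,a)$ as the following fallback. In all other situations, stay silent and use the default hub, or the root at clock 1. Equality in (4) shows that this design gains $u_{i_1}$. ∎

Lemma 3 bounds the cost of every period, and repeating its optimal design attains the bound. Hence

$$\mathcal L^{p(1+\varepsilon(2+\tau))}=\frac{C-\varepsilon\beta_1(\tau)+\varepsilon\sigma_1v(\tau)}{H+2}.$$

Since $\beta_1$ is affine in $\tau$, Theorem 1 follows.

### D. Proof of Theorem 2

We pass through an intermediate control problem.

**Definition 3.** A *switching network* is a directed graph $(\mathcal V,\mathcal E)$ without loops. Each edge $e$ has a tail $e^-$, a head $e^+$, a rate $r_e>0$, and a cost $k_e\in\mathbb R$. A *solution* consists of bounded functions $G(\tau)$ and $w_s(\tau)$ on $[0,1]$ such that

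$$G=\sum_{e:\,e^-=s}r_e\min\{0,\ \tau+k_e+w_{e^+}-w_s\},\qquad s\in\mathcal V.\tag{5}$$

**Lemma 4.** *For every switching network with a solution and at least one edge, there is a positive transition matrix on $\mathcal V\cup\mathcal E$ whose MAP estimate is unique and independent of the age $\Theta_t\ge1$. For positive constants $B,q,\varepsilon,\xi$, it satisfies*

$$\mathcal L^{p(1+\varepsilon(B+3+\tau))}=1-q+p\varepsilon\xi\,G(\tau),\qquad\tau\in[0,1].\tag{6}$$

*Proof.* Choose $B\ge1$ bounding every $|k_e|$ and $|w_s-w_{s'}|$. With $N=|\mathcal V|$, put

$$\varepsilon=\frac1{4N(2B+3)},\qquad \xi=\frac{\varepsilon}{2\sum_er_e},\qquad q=\frac{1-\xi\sum_er_e}{N}.$$

Let $\nu$ give probability $q$ to each node and $\xi r_e<q$ to each edge $e$. Let $\delta_s$ be the vector equal to $\mathbf 1_s-1/N$ on $\mathcal V$ and to zero on $\mathcal E$. Define the rows of a matrix $D$ by

$$D(e,\cdot)=\varepsilon\big[\delta_{e^+}-(B+2-k_e)\delta_{e^-}\big],\qquad D(s,\cdot)=\varepsilon\delta_s+b,$$

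where $b=-(Nq)^{-1}\sum_e\nu(e)D(e,\cdot)$.

Then $\|b\|_\infty\le\varepsilon/4$, and every entry of $D$ has absolute value at most $1/(4N)<q$. Each row is supported on $\mathcal V$ and sums to zero. Direct multiplication gives $\nu D=0$ and $D^2=\varepsilon D$.

Set $\Gamma=\mathbf 1\nu+D/(1+\varepsilon)$. This is a positive stochastic matrix, and

$$\Gamma^\theta=\mathbf 1\nu+\frac{\varepsilon^{\theta-1}}{(1+\varepsilon)^\theta}D\quad(\theta\ge1),\qquad\Gamma+\Gamma D=\mathbf 1\nu+D.\tag{7}$$

Row $x$ of $D$ has a unique positive maximum at $g(x)$, where $g(s)=s$ and $g(e)=e^+$. By (7), the MAP estimate is $g(Z_t)$ at every positive age. We say that the receiver *holds* this node.

Take $\lambda$ as in (6), and define $W(x,s)=\varepsilon w_s-D(x,s)$. When the source is at $y$ and the receiver holds $s$, an attempt changes the expected sum of the current cost and $W$ by $p\Delta(y,s)$, where

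$$\Delta(y,s)=\lambda/p-\mathbf 1\{y\ne s\}+W(y,g(y))-W(y,s).$$

There are three cases.

- If $g(y)=s$, then $\Delta(y,s)\ge\lambda/p-1>0$.
- If $y$ is an edge $e$ with tail $s$, then $\Delta(e,s)=\varepsilon(\tau+k_e+w_{e^+}-w_s)$.
- Otherwise $D(y,g(y))-D(y,s)\le3\varepsilon/2$, so $\Delta(y,s)\ge\varepsilon(3+\tau-3/2)>0$.

Since $\Gamma(x,e)=\xi r_e$ for every $x$, equations (5) and (7) yield

$$\sum_y\Gamma(x,y)\big[\mathbf 1\{y\ne s\}+W(y,s)+p\min\{0,\Delta(y,s)\}\big]=W(x,s)+1-q+p\varepsilon\xi G.\tag{8}$$

Summing (8) over time shows that no policy has a smaller average cost than the right side of (6). The stationary policy that attempts exactly when $\Delta<0$ attains it. ∎

**Remark 1.** Under this optimal policy, the held node is also the true posterior mode given all silences. Indeed, the one-step predictive distribution has the form $\nu+\zeta$, where $\zeta$ is supported on $\mathcal V$ and sums to zero. After a delivery, $\zeta$ is uniquely maximal at the held node $s$. Conditioning on no delivery removes mass only from edges leaving $s$, so the posterior mode is $s$. The next $\zeta$ is a positive multiple of $\varepsilon\zeta-p\sum_e\nu(e)D(e,\cdot)$, summed over the attempted edges. Every term is maximal at $s$, and the claim follows by induction.

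**Lemma 5.** *For every regular $\mathcal M$, there is a switching network with $3m$ nodes and at most $z+4m$ edges that has a solution with*

$$G(\tau)=\big(v(\tau)+\beta\tau\big)/3-M$$

*for suitable constants $\beta$ and $M$.*

*Proof.* Write the optimality equation as

$$V_i=\min_aQ_{i,a},\qquad Q_{i,a}=c_{i,a}+\tau d_{i,a}-v+P_{i,a}\cdot V,\qquad\min_iV_i=0.$$

Let $C$ bound $|c|$ and $|f|$, and let $p_{\min}$ be the least positive transition probability. For each successor $j$ of $i$, we have $p_{\min}V_j\le V_i+2C$. Following paths from a minimizer of $V$ gives

$$0\le V_j\le2Cm\,p_{\min}^{-m}.\tag{9}$$

*Part (i): Modified actions.* Put $A=\max_iA_i$, $K=4A^2/p_{\min}$, and $\omega=K/(K+1)$. Fix $i$ and suppress it from the notation. Starting from $(c'_1,d'_1,P'_1)=(c_1,d_1,P_1)$, define

$$(c',d',P')_{a+1}=(c',d',P')_a+\omega^{-a}\big[(c,d,P)_{a+1}-(c,d,P)_a\big].$$

We have $\|P'_a-P_a\|_\infty\le A(\omega^{-A}-1)\le p_{\min}/2$. Since the supports agree, $P'_a$ is a probability vector with the same support as $P_a$.

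Define $Q'_a$ from the modified data and the original $v$ and $V$. Then $Q_{a+1}-Q_a=\omega^a(Q'_{a+1}-Q'_a)$. Put

$$Z_{A_i}=Q'_{A_i},\qquad Z_a=Q'_a+\omega\min\{0,Z_{a+1}-Q'_a\}.$$

Backward induction gives

$$\omega^{a-1}(Z_a-Q'_a)=\min_{b\ge a}Q_b-Q_a,\qquad\omega^a(Z_{a+1}-Q'_a)=\min_{b>a}Q_b-Q_a,\tag{10}$$

where the second identity is for $a<A_i$. In particular, $Z_1=V_i$. Since $K(1-\omega)=\omega$, we also have

$$Q'_a-Z_a+K\min\{0,Z_{a+1}-Z_a\}=0,\tag{11}$$

with the last term omitted for $a=A_i$.

*Part (ii): The network.* Choose $\beta$ so that $y_{i,a}:=(\beta+d'_{i,a}-a-1)/2\ge1$ for all pairs. For each pair, create nodes $[i,a]$, $[i,a]'$, and $[i,a]''$. Writing $y=y_{i,a}$, add the following edges.

| Edge | Rate | Cost |
|---|---|---|
| $[i,a]\to[i,a+1]$, for $a<A_i$ | $K$ | $0$ |
| $[i,a]\to[i,a]'$ | $1$ | $-M$ |
| $[i,a]'\to[j,1]$, for $P_{i,a}(j)>0$ | $P'_{i,a}(j)$ | $(c'_{i,a}-M)/(1+y)$ |
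| $[i,a]'\to[i,a]''$ | $y$ | $(c'_{i,a}-M)/(1+y)$ |
| $[i,a]''\to[i,a]'$ | $y$ | $-M/y$ |

Call the edges in the first row *optional* and all others *mandatory*. With $\gamma=(v+\beta\tau)/3$, set

$$w_{[i,a]}=Z_a-(a-1)\tau,\qquad w_{[i,a]'}=Q'_a-a\tau+\gamma,\qquad w_{[i,a]''}=w_{[i,a]'}+\tau-\gamma/y.$$

These functions are bounded and do not depend on $M$. For large $M$, every mandatory edge therefore has a strictly negative term in (5).

*Part (iii): Verification.* At $[i,a]''$, the right side of (5) is $\gamma-M$ by definition. At $[i,a]$, it is $\gamma-M$ by (11). At $[i,a]'$, using $w_{[j,1]}=V_j$, it is

$$c'_{i,a}-M+(1+2y)\tau+P'_{i,a}\cdot V-w_{[i,a]'}-\gamma=v+\beta\tau-2\gamma-M=\gamma-M.$$

Thus (5) holds with $G=\gamma-M$. ∎

Lemmas 4 and 5 give the embedding and the bound on the number of states. By (9), sufficient values of $M$ and $B$ are obtained from the data without solving $\mathcal M$. The whole construction uses polynomially many arithmetic operations and comparisons, on numbers of polynomial bit length. This proves Theorem 2.

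**Remark 2.** By (10), $\Delta$ at the optional edge leaving $[i,a]$ has the sign of $\min_{b>a}Q_{i,b}-Q_{i,a}$. The optimal actions of $\mathcal M$ can therefore be read from the transmission decisions.

### E. Proof of Theorem 3

Write $\ell=\lambda/p$ and fix a discount factor $\alpha<1$. Call a function $V(x,a;\ell)$ *ordered* if, whenever $a\ge a'$, the difference $V(x,a;\ell)-V(x,a';\ell)$ is nonnegative, nondecreasing in $\ell$, and 1-Lipschitz in $\ell$.

One step of value iteration is

$$W(x,a)=c(x,a)+\alpha\sum_y\Gamma(x,y)V\big(y,\psi(a,x,y)\big),$$

$$V^{\rm new}(x,a)=(1-p)W(x,a)+pW(x,0)+p\min\{E_a,\ell\},$$

where $E_a=W(x,a)-W(x,0)$. If $V$ is ordered, so is $W$, because $c$ and $\psi$ are monotone. For $a\ge a'$, we have $E_a\ge E_{a'}$, and hence

$$\min\{E_a,\ell\}-\min\{E_{a'},\ell\}=\min\big\{E_a-E_{a'},\ (\ell-E_{a'})^+\big\}.$$

Both functions on the right are nonnegative, nondecreasing, and 1-Lipschitz. Thus $V^{\rm new}$ is ordered. Starting from zero and taking the limit shows that the discounted value function is ordered.

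It follows that $\ell-E_a$ is nondecreasing in $\ell$. The optimal transmission sets $\{(x,a):E_a>\ell\}$ therefore shrink as $\lambda$ increases.

Choose one multiplier that uniquely selects each corner of the average-cost front. There are finitely many transmission sets, so along some sequence $\alpha\uparrow1$ the sets at all these multipliers are constant. They define nested average-optimal policies. These policies attain different corners and are therefore distinct. A strictly nested family of subsets of $\mathcal X\times\mathcal A$ has at most $|\mathcal X||\mathcal A|+1$ members. This proves Theorem 3.

## VI. Computing the Pareto Front

### A. Limits of Exact Algorithms

**Theorem 4.** *Fix a rational $p\in(0,1]$ and use Hamming distortion.*

*i) For every $k\ge1$ and either receiver, there is a source with at most $27k+7$ states whose front has more than $2^{k-1}$ corners. Its transition probabilities have bit length polynomial in $k$. For the MAP receiver, the corner bound holds on a nonempty open set of sources.*

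*ii) The following problem is NP-hard. The input is a source as in Theorem 2, a source state $x$, a held estimate $s$, and an interval of multipliers. Decide whether, for some $\lambda$ in the interval, a stationary $\lambda$-optimal policy transmits at $(x,s)$ with positive long-run frequency.*

*iii) Suppose $\mathcal L^\lambda$ can be computed in strongly polynomial time for the MAP systems of Theorem 2. Then every finite discounted MDP can be solved in strongly polynomial time, with the discount factor part of the input.*

*Proof.* See Section VI-B. ∎

**Remark 3.** By part i), SPLIT with zero tolerance requires exponentially many solves in the worst case. So does every method that lists the corners one solve at a time. The table of corner policies is exponential as well. For comparison with part iii), the strongly polynomial bound of Ye [15] requires a fixed discount factor.

### B. Complexity Analysis

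*Part (i).* Construct a finite-horizon MDP that descends through levels $k,\dots,0$. Level $k$ has the single state $\mathsf A_k$, and each lower level $j$ has states $\mathsf A_j$ and $\mathsf B_j$.

- For $j\ge1$, state $\mathsf A_j$ has two actions. They lead to $(\mathsf A_{j-1},\mathsf B_{j-1})$ with probabilities $(3/4,1/4)$ and $(1/4,3/4)$, respectively. Both have $c=f=8^{-j}$.
- For $j\ge1$, state $\mathsf B_j$ has one action, with probabilities $(1/2,1/2)$ and zero costs.
- The terminal states $\mathsf A_0$ and $\mathsf B_0$ have $(c,f)=(0,1)$ and $(1,0)$, respectively.

Put $\Lambda_j=8^j\big(V(\mathsf A_j)-V(\mathsf B_j)\big)$. Dynamic programming gives

$$\Lambda_0=2\tau-1,\qquad\Lambda_j=1-2|\Lambda_{j-1}|,$$

$$v=8^{-k}+\tfrac12\big(V(\mathsf A_{k-1})+V(\mathsf B_{k-1})\big)-\tfrac14\,8^{1-k}|\Lambda_{k-1}|.$$

The function $\Lambda_{k-1}$ has $2^{k-1}$ simple zeros in $(0,1)$. No earlier $\Lambda_j$ vanishes at such a zero, because the tent map sends $0$ to $1$ and then stays at $-1$. The lower-level values are therefore affine nearby, and $v$ has a breakpoint there.

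Theorem 1 and Lemma 1 give the claim for joint design. Returning from level 0 to $\mathsf A_k$ makes the MDP regular and divides $v$ by $k+1$. It then has $m=3k+1$ and $z=6k$, so Theorem 2 uses at most $27k+7$ states. The bit lengths follow from the constructions. The open-set claim is proved in the Appendix.

*Part (ii).* We reduce from 3-SAT with variables $x_0,\dots,x_{k-1}$. Assign the function $\Lambda_j$ to the literal $x_j$, and $-\Lambda_j$ to its negation. Define

$$\Phi(\tau)=\min_{\text{clauses}}\ \max_{\text{literals in the clause}}(\pm\Lambda_j(\tau))-2^{-k-1}.$$

If the formula is unsatisfiable, the assignment $x_j=\mathbf 1\{\Lambda_j>0\}$ shows that $\Phi<0$ everywhere.

Otherwise, take the signs $s_j\in\{\pm1\}$ of a satisfying assignment. Starting from $\Lambda_k=0$, solve backward by $\Lambda_j=s_j(1-\Lambda_{j+1})/2$. Then $s_j\Lambda_j\ge2^{-k}$ for every $j<k$, so $\Phi>0$ at $\tau=(1+\Lambda_0)/2$.

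Say that two states on one level *represent* the difference of their values. Swapping them negates the difference. One new level can copy a difference, scale it down, average two differences, or add a constant. The two-action gadget above replaces a difference $D$ by $-|D|/4$.

Minima and maxima are linear combinations of sums and absolute differences. Hence an MDP of polynomial size contains a pair $(\mathsf A,\mathsf B)$ representing a positive multiple of $\Phi$.

Add an initial state $i_1$ whose two actions lead to this pair with probabilities $(3/4,1/4)$ and $(1/4,3/4)$. Then $Q_{i_1,2}-Q_{i_1,1}$ has the sign of $-\Phi$. Make the MDP regular as before, and apply Theorem 2. Let $s=[i_1,1]$, let $x$ be its optional edge, and use the multiplier interval in (6). By Remark 2, $\Delta(x,s)$ has the sign of $-\Phi$.

If $\Delta(x,s)>0$, summing (8) shows that transmitting there with positive frequency is strictly suboptimal. If $\Delta(x,s)<0$, the policy of Lemma 4 transmits there. Its frequency is positive, because mandatory edges lead from every node to $s$ and $\Gamma$ is positive. This completes the reduction.

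*Part (iii).* Give the discounted MDP a uniform initial distribution and convert it to a regular MDP as in Section IV-B. Take $f=c$. Theorem 2 and (1) recover its optimal value from one value of $\mathcal L^\lambda$.

Now consider the actions one at a time. Delete an action if its state has another action and the deletion leaves the optimal value unchanged. After at most $m$ further evaluations, one policy remains. It is optimal from every state, since the initial distribution has full support. This proves Theorem 4.

## VII. Concluding Remarks

Remote estimation under Hamming distortion reproduces the fronts of finite-horizon MDPs under joint design, and those of regular average-cost MDPs under MAP estimation. The exact value of communication can therefore take exponentially many values, even when the receiver makes optimal use of silence. Finite monotone freshness metrics admit nested policies and only linearly many corners.

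Two questions remain open. We do not know whether joint design can embed discounted MDPs at polynomial size when the discount factor is arbitrarily close to one. We also do not know whether a random inverse-polynomial perturbation of the source makes the expected number of corners polynomial. The open set in Theorem 4 may be far too small to settle that question.

## Appendix

The open-set claim in Theorem 4 follows from continuity at the constructed source.

**Lemma 6.** *Let $\Gamma$ and $\lambda$ be as in Lemma 4. As $\Gamma'\to\Gamma$ through sources with a unique stationary mode, their MAP Lagrangian values converge to the value $\mathcal L^\lambda$ of $\Gamma$.*

*Proof.* Let $\nu'$ be the stationary distribution of $\Gamma'$. Its MAP estimate is eventually constant in the age, so its sensor problem is a finite MDP. For a last sample $z$ of age $\theta$, let $g_j$ be the estimate $j$ slots later if nothing is delivered. Define

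$$H(x,z,\theta)=\sum_{j\ge1}\big[\Gamma'^j(x,g_j)-\nu'(g_j)\big].$$

Since $\Gamma$ is positive, the series converges geometrically, uniformly for $\Gamma'$ near $\Gamma$. For each fixed $\theta$, uniqueness of the MAP estimates of $\Gamma$ and (7) give $H(x,z,\theta)\to D(x,g(z))$.

Fix a large constant $C$ and an integer $T$. Consider the bounded potentials

$$W^\pm(x,z,\theta)=\varepsilon w_{g(z)}-H(x,z,\theta)\pm C\min\{\theta/T,1\}.$$

Let $\Delta^\pm$ be the corresponding versions of $\Delta$. The minimal expected next-slot cost plus the change in potential is

$$\mathcal R^\pm=1-\nu'(g_1)\pm\frac CT\mathbf 1\{\theta<T\}+p\sum_y\Gamma'(x,y)\min\{0,\Delta^\pm\}.$$

For $\theta<T$, we have $\Delta^\pm=\Delta(y,g(z))\mp C(\theta+1)/T+o(1)$. Equation (8) therefore gives

$$\mathcal R^-\ge\mathcal L^\lambda-C/T-o(1),\qquad\mathcal R^+\le\mathcal L^\lambda+C/T+o(1).\tag{A1}$$

For $\theta\ge T$, a sufficiently large $C$, independent of $T$, ensures $\Delta^-\ge0$ and $\Delta^+\le-1/p$. Then $\mathcal R^-\ge1-q-o(1)\ge\mathcal L^\lambda-o(1)$, because $G\le0$, and $\mathcal R^+\le0$. Thus (A1) holds at every age.

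Summing over time places the optimal value of $\Gamma'$ within $C/T+o(1)$ of $\mathcal L^\lambda$. Let $\Gamma'\to\Gamma$ and then $T\to\infty$. ∎

For the source in Theorem 4-i), choose disjoint intervals centered at the $2^{k-1}$ breakpoints. On each, $\mathcal L^\lambda$ lies strictly above its chord at the midpoint. By Lemma 6, these finitely many inequalities persist for all nearby sources with a unique stationary mode. Such sources form an open dense subset of the positive transition matrices. Each nearby one has a breakpoint in every chosen interval, and hence more than $2^{k-1}$ corners.
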